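\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\gG}{\mathfrak{G}}
\newcommand{\ns}{\mathit{ns}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{When is it safe to ignore entanglement? A classification of leakage
measures for classical covert channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which bounds on information flow through a classical interactive system remain
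valid when its users share entanglement? We answer this for every measure of
capacity that is lower semicontinuous and monotone under simulation with shared
randomness. If the measure depends only on the column minima and maxima of the
channel matrix, then no non-signalling resource increases it on any finite
system. For every other such measure, entanglement increases the capacity of
some system with a passive receiver, and approximating the entangled capacity
of two-round systems with an active receiver is undecidable, even for systems
known to be classically secure. It follows that min-entropy capacity is the
only additive measure in this class that gives a noiseless bit the value one
and is never increased by entanglement. This corrects an earlier claim that
entangled min-entropy capacity is uncomputable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Imagine that you have analysed a shared system and proved that very little
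information can pass through it from Alice to Bob. The system is classical,
and so was your proof. Does the proof still mean anything if Alice and Bob hold
entangled particles?

Mestel~\cite{mestel22} brought this question into Quantitative Information Flow
(QIF). He showed that a system with no leakage at all stays secure. He also
observed that a system can referee a non-local game and carry a message only
when the game is won. This lets entanglement increase capacity, and by
$\mathrm{MIP}^*=\mathrm{RE}$~\cite{mipre} it can make capacity uncomputable.
For the analyst, whose systems almost always leak a little, this is
discouraging. It suggests that every quantitative guarantee must be proved
again, and that no algorithm can do the job.

We show that some guarantees survive intact, and we determine exactly which.
Call the vectors of column minima and column maxima of a channel matrix its
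\emph{envelope}. Min-entropy capacity depends only on the envelope, as does the
parameter of pure local differential privacy. Shannon capacity does not. Our
main result (Theorem~\ref{thm:main}) applies to every lower semicontinuous
measure that cannot be increased by local processing with shared randomness,
and says that there are just two possibilities.
\begin{itemize}
\item The measure depends only on the envelope. Then classical, entangled and
non-signalling capacity agree on every finite classical system, whatever the
number of rounds.
\item The measure depends on something else. Then entanglement increases the
capacity of some system to which Bob sends nothing. If Bob may send one
message, it is undecidable whether a classically secure system is secure
against entanglement, even with a constant gap between `secure' and
`insecure'.
\end{itemize}

Min-entropy capacity falls on the first side, although \cite{mestel22} places
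it on the second; Section~\ref{sec:minent} explains the discrepancy. Up to
normalisation it is the only additive measure on that side which gives a
noiseless bit a positive finite value.

Most of the work is in the second case, because there we know almost nothing
about the measure. In particular it need not be continuous uniformly in the
alphabet size, and hard games have large alphabets. It is therefore not enough
to show that classical players rarely win: we have to simulate their rare
successes \emph{exactly}. A passive Bob raises a further difficulty. The
construction available for him only moves probability between outputs with
proportional envelopes, and we must build arbitrary changes out of very many
such moves.

\subsection*{Overview}

Section~\ref{sec:prelim} fixes the model. In Section~\ref{sec:env} we state the
classification and prove that entangled strategies stay within a classical
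envelope (Proposition~\ref{prop:upper}). Section~\ref{sec:rare} contains the
exact simulation result (Lemma~\ref{lem:rare}). We use it in
Section~\ref{sec:active} to prove undecidability (Theorem~\ref{thm:active}),
and in Section~\ref{sec:passive} to treat passive adversaries
(Theorem~\ref{thm:passive}). Section~\ref{sec:which} applies the classification
to familiar measures, and Section~\ref{sec:conc} discusses what remains open.

\subsection*{Related work}

The closest work is~\cite{mestel22}. We use its model, and the system in
Section~\ref{sec:active} is its game construction with a general noisy channel
as the prize. Games had earlier been built into multiple access channels by
Leditzky, Alhejji, Levin and Smith~\cite{leditzky}.

Several individual measures have been studied. Entanglement does not increase
the Shannon capacity of a memoryless classical channel~\cite{bsst}, but it can
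increase the one-shot probability of correct decoding~\cite{prevedel}. Yao and
Jafar~\cite{yaojafar} recently showed that it can increase Shannon capacity when
the sender causally observes a channel state, which in our terms is a system
with a passive Bob. Their scheme pads the message with a measurement outcome,
and so does ours in Section~\ref{sec:passive}. We know of no earlier
classification of the measures that admit an advantage.

For a non-interactive channel, Cubitt, Leung, Matthews and Winter~\cite{clmw}
showed that the sum of the column maxima determines the cost of exact simulation
with non-signalling assistance. The immunity of min-entropy capacity in that
setting is implicit in their work; see also~\cite{cv}. Issa, Wagner and
Kamath~\cite{iwk} give operational and axiomatic characterisations of the same
quantity under the name maximal leakage, and Makur and Singh~\cite{makur} study
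it alongside the sum of the column minima. Our simulation order is
Shannon's~\cite{shannon58}, and necessary conditions for exact simulation of one
noisy channel by another appear in~\cite{haddadpour}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Measures of capacity}

All alphabets are finite and logarithms are to base two. A \emph{matrix} $W$
with outputs $\Omega$ is a finite family of probability distributions $W_j$ on
$\Omega$, its \emph{rows}. We write $\conv W$ for their convex hull, and call
$W$ \emph{constant} if they are all equal. A stochastic map $\Lambda$ from
$\Omega$ to $Z$ acts on vectors by
$\Lambda v(z)=\sum_w\Lambda(z|w)v(w)$. Expressions such as $\Lambda W$, or
$(1-\eta)W+\eta q$ for a distribution $q$, are read row by row.

\begin{definition}[\cite{shannon58}]
We say that $W$ \emph{simulates} $V$, and write $V\preceq W$, if there are
finitely many probabilities $p_i$ summing to one and stochastic maps $D_i$ such
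that every row of $V$ has the form $\sum_ip_iD_ir_i$ with $r_i\in\conv W$.
\end{definition}

Here $i$ is shared randomness and $D_i$ is Bob's decoder. Only the $r_i$, which
represent Alice's choice of input, may depend on the row.

\begin{definition}\label{def:measure}
A \emph{capacity measure} is a function $F$ from matrices to $[0,\infty]$ such
that
\begin{enumerate}[(i)]
\item $V\preceq W$ implies $F(V)\le F(W)$, and
\item on matrices of any fixed size $F$ is lower semicontinuous: if $V_n\to V$
then $F(V)\le\liminf_nF(V_n)$.
\end{enumerate}
\end{definition}

This includes the $\V$-capacity of~\cite{mestel22} for every continuous
vulnerability $\V$ satisfying the composition inequality assumed there. Indeed,
by that inequality we may as well give Bob both $i$ and the output of $W$. Since
$i$ is independent of the secret, the leakage is then an average of leakages
through pre-processed copies of $W$, which gives (i). Property (ii) holds for
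any supremum of continuous functions.

The following standard quantities are capacity measures.
\begin{itemize}
\item Min-entropy capacity~\cite{smith,braun},
\[F_\infty(W)=\log\sum_w\max_jW_j(w),\]
and its restriction to secrets with at most $n$ values, in which the maximum is
over the best choice of $n$ rows.
\item The Shannon and R\'enyi capacities $\min_Q\max_jD_\alpha(W_j\|Q)$, where
$D_\alpha$ is R\'enyi divergence and $1\le\alpha<\infty$.
\item The pure local differential privacy parameter, that is, the least
$\epsilon$ with $W_j\le e^\epsilon W_{j'}$ for all $j,j'$.
\item For fixed $\epsilon\ge0$, the approximate privacy parameter
$\max_{j,j'}\sum_w(W_j(w)-e^\epsilon W_{j'}(w))_+$.
\end{itemize}

\subsection{Interactive channels and entanglement}

We follow~\cite{mestel22}. In round $i$ of an \emph{$n$-round interactive
channel} $\C$, Alice and Bob send messages $a_i$ and $b_i$ to the system. They
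receive replies $x_i$ and $y_i$ respectively, drawn jointly from a distribution
that may depend on everything sent and received so far. We call $\C$
\emph{passive} if Bob's input alphabets are singletons.

Write $s=(a_1,x_1,\dots,a_n,x_n)$ and $t=(b_1,y_1,\dots,b_n,y_n)$ for the two
parties' views, and $\C(s,t)$ for the product of the probabilities of the
system's replies. A classical strategy chooses each message at random as a
function of that party's view so far. Its \emph{weight}, $\alpha(s)$ for Alice
or $\beta(t)$ for Bob, is the product of the probabilities of these choices, so
$(s,t)$ occurs with probability $\alpha(s)\beta(t)\C(s,t)$. Every weight is a
convex combination of weights of deterministic strategies. Alice's strategy may
depend on a secret $k$ from any finite set. The \emph{induced matrix} has as its
$k$th row the distribution of Bob's view.

In an \emph{entangled strategy} the parties share a finite-dimensional state and
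choose their messages by successive measurements on their own parts. We let Bob
make one last measurement after the interaction and add its outcome $o$ to his
view. (In the conventions of~\cite{mestel22}, this amounts to an extra round
whose messages are ignored.)

Our upper bound holds for a larger class. By a \emph{non-signalling strategy}
we mean any family of distributions on $(s,t,o)$, indexed by $k$, of the form
\begin{equation}\label{eq:ns}
\beta(t)\,\Gamma(o|t)\,\alpha_{k,t,o}(s)\,\C(s,t).
\end{equation}
Here $\beta$ is a classical weight for Bob, $\Gamma$ is stochastic, and each
$\alpha_{k,t,o}$ is a classical weight for Alice. This only forbids signalling
from Alice to Bob.

Entangled strategies have this form. Let $A^k_s$ and $B_{t,o}$ be the products
of the parties' measurement operators along their views, so that $(s,t,o)$ has
probability $\|A^k_sB_{t,o}\psi\|^2\C(s,t)$. A single party measuring a fixed
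state behaves like a classical randomised strategy. Hence
$\|B_{t,o}\psi\|^2=\beta(t)\Gamma(o|t)$, and we take for $\alpha_{k,t,o}$
Alice's behaviour on the normalisation of $B_{t,o}\psi$. The same argument
covers commuting operator strategies. The non-signalling strategies
of~\cite{mestel22} also satisfy~\eqref{eq:ns}, as one sees by drawing $b_i$
before $a_i$ in each round.

We write
\[F(\C)\le F^*(\C)\le F^\ns(\C)\]
for the suprema of $F$ over matrices induced by classical, entangled and
non-signalling strategies.

\subsection{Non-local games}\label{sec:games}

In a game $\gG$, two players who cannot communicate receive random questions
$x,y$ and give answers $a,b$. They win if a fixed predicate of $(x,y,a,b)$
holds. The suprema of the winning probability over classical and entangled
strategies are $\val(\gG)$ and $\val^*(\gG)$. We use two known facts.

\emph{(G1)} For every $\epsilon>0$ there is a game with $\val(\gG)\le\epsilon$
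that entangled players win with certainty, and whose winning condition has the
form $b=\key(x,y,a)$. To obtain it, take the magic square
game~\cite{mermin,chtw} in which Alice fills a row or column with bits of the
prescribed parity, and Bob must give her value for one cell of it. Its classical
value is below one, so Raz's parallel repetition theorem~\cite{raz} applies.

\emph{(G2)} For every $\epsilon>0$ there is an algorithm converting a Turing
machine $M$ into a game $\gG_M$ with rational question probabilities, such that
$\val^*(\gG_M)=1$ if $M$ halts and $\val^*(\gG_M)\le\epsilon$ otherwise. For
$\epsilon=1/2$ this is the theorem of Ji, Natarajan, Vidick, Wright and
Yuen~\cite{mipre}. Anchored parallel repetition~\cite{bvy} reduces $1/2$ to
$\epsilon$ while preserving value one.

In (G2) we may also assume that $\val(\gG_M)\le\epsilon$ for every $M$, by
requiring the players to win an independent game from (G1) as well.

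\section{Envelopes}\label{sec:env}

\subsection{The classification}

\begin{definition}
The \emph{envelope} of $W$ is the pair of vectors
\[\ell_W(w)=\min_jW_j(w),\qquad u_W(w)=\max_jW_j(w).\]
A capacity measure is an \emph{envelope measure} if it agrees on any two
matrices with the same outputs and the same envelope. We write $V\sqsubseteq W$
if there is a stochastic map $\Lambda$ with
$\Lambda\ell_W\le V_k\le\Lambda u_W$ for all $k$.
\end{definition}

\begin{lemma}\label{lem:env}
For a capacity measure $F$ the following are equivalent:
\begin{enumerate}[(i)]
\item $F$ is an envelope measure;
\item $V\sqsubseteq W$ implies $F(V)\le F(W)$;
\item $F(W)$ is determined by the curve
\[H_W(\lambda)=\sum_w(u_W(w)-\lambda\ell_W(w))_+,\qquad\lambda\ge0.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (i), let $\Lambda$ witness $V\sqsubseteq W$, and write $\ell,u$ for the
envelope of $W$. Choose $s_k(z)\in[0,1]$ with
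$V_k(z)=\Lambda\ell(z)+s_k(z)\,\Lambda(u-\ell)(z)$. Let $W'$ have outputs
$(w,z)$ and rows $\Lambda(z|w)W_j(w)$. Form $W''$ by adjoining the rows
\[\Lambda(z|w)\bigl(\ell(w)+s_k(z)(u(w)-\ell(w))\bigr),\]
whose marginals on $z$ are the $V_k$. This leaves the envelope unchanged, so
$F(V)\le F(W'')=F(W')\le F(W)$.

Assume (ii). Let $\hat u(\rho)$ be the sum of $u_W(w)$ over the outputs with
$u_W(w)>0$ and $\ell_W(w)/u_W(w)=\rho$. Then
$H_W(\lambda)=\sum_\rho\hat u(\rho)(1-\lambda\rho)_+$, and $\hat u$ can be read
off from the changes of slope of $H_W$ and its limit at infinity. If $H_V=H_W$,
let $\Lambda$ send an output of $W$ of ratio $\rho$ to each output $z$ of $V$ of
the same ratio with probability $u_V(z)/\hat u(\rho)$. This carries the envelope
of $W$ to that of $V$. Thus $V\sqsubseteq W$, and symmetrically, so
$F(V)=F(W)$. Finally, (iii) clearly implies (i).
\end{proof}

We can now state the main result.

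\begin{theorem}\label{thm:main}
For a capacity measure $F$ the following are equivalent:
\begin{enumerate}[(a)]
\item $F$ is an envelope measure;
\item $F^\ns(\C)=F^*(\C)=F(\C)$ for every interactive channel $\C$;
\item $F^*(\C)=F(\C)$ for every passive two-round channel $\C$.
\end{enumerate}
If these fail, there are constants $\tau^-<\tau^+$ and an algorithm converting a
Turing machine $M$ into a two-round channel $\C_M$ with rational probabilities,
such that $F(\C_M)\le\tau^-$ for every $M$, and
\begin{align*}
F^*(\C_M)&>\tau^+&&\text{if $M$ halts},\\
F^*(\C_M)&\le\tau^-&&\text{otherwise}.
\end{align*}
\end{theorem}

Clearly (b) implies (c). That (c) implies (a) is Theorem~\ref{thm:passive}. The
final assertion is Theorem~\ref{thm:active}, applied to two matrices with the
same envelope and different values of $F$. That (a) implies (b) follows from
Lemma~\ref{lem:env} and the next proposition.

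\begin{proposition}\label{prop:upper}
If $V$ is induced by a non-signalling strategy for $\C$, then $V\sqsubseteq W$
for some $W$ induced by a classical strategy for $\C$.
\end{proposition}
\begin{proof}
In the notation of~\eqref{eq:ns}, let Bob follow $\beta$, and let Alice's secret
name the deterministic strategy $f$ that she follows. The induced matrix is
\[W_f(t)=\beta(t)\sum_s\alpha_f(s)\C(s,t).\]
For fixed $k,t,o$, the weight $\alpha_{k,t,o}$ is a convex combination of the
$\alpha_f$. Summing~\eqref{eq:ns} over $s$ therefore gives
\[\Gamma(o|t)\ell_W(t)\le V_k(t,o)\le\Gamma(o|t)u_W(t).\]
Take for $\Lambda$ the map that appends $o\sim\Gamma(\cdot|t)$ to $t$.
\end{proof}

\subsection{Min-entropy capacity}\label{sec:minent}

\begin{corollary}\label{cor:minent}
For every interactive channel $\C$, the classical, entangled and non-signalling
min-entropy capacities all equal the logarithm of
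\[\max_{b_1}\sum_{y_1}\cdots\max_{b_n}\sum_{y_n}\;
\max_{a_1}\sum_{x_1}\cdots\max_{a_n}\sum_{x_n}\C(s,t).\]
\end{corollary}
\begin{proof}
Since $F_\infty$ is an envelope measure, the three capacities agree. The
classical one is the logarithm of
$\max_\beta\sum_t\beta(t)\max_\alpha\sum_s\alpha(s)\C(s,t)$. Evaluate both
maxima by backward induction.
\end{proof}

The formula takes a number of arithmetic operations linear in the size of the
table $\C(s,t)$. This contradicts the min-entropy cases of Theorems 10, 17 and 18
of~\cite{mestel22}. The upper bounds given there account for the bit delivered
to Bob, but not for the fact that he also sees his question.

The example in that paper shows why this matters. The system sends uniform bits
$x,y$, and receives answer bits $a,b$ together with a further bit from Alice. It
delivers that bit to Bob if $a\oplus b=xy$, and a uniform bit otherwise. Let the
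secret be a pair of bits $(y',v)$. Bob answers $b=0$, while Alice answers $a=xy'$
and submits $v$. They win whenever $y=y'$, so each of Bob's four possible views
$(y,v)$ has probability $1/2$ under the matching secret. The classical
min-entropy capacity is thus a full bit, rather than the stated $\log(7/4)$.
For Shannon capacity, the conclusions of~\cite{mestel22} that there is an
advantage and that it is undecidable are correct, and follow from
Corollary~\ref{cor:fragile} below.

\section{Simulating rare events}\label{sec:rare}

The relation $V\sqsubseteq W$ treats each output separately, as though Alice
could push all of their probabilities to chosen extremes at once. A real use of
$W$ guarantees this for only one output at a time. In this section we show that
one at a time is enough if each row rarely needs a push.

For a non-constant matrix $W$ with $m$ rows and envelope $\ell,u$, let $q$ be
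the average of its rows, and let $\Omega'$ be the set of outputs with
$\ell(w)<u(w)$. Then $u\le mq$, and
\[\gamma=\min_{w\in\Omega'}\min\{u(w)-q(w),\,q(w)-\ell(w)\}>0.\]
We keep this notation through Section~\ref{sec:passive}.

\begin{lemma}\label{lem:rare}
For every non-constant $W$ and $\eta\in(0,1)$ there is a $\delta>0$ with the
following property. Let $\Lambda$ be a stochastic map from $\Omega$ to any finite
set $Z$. Let $U$ be a matrix with outputs $Z$, each of whose rows $r$ satisfies
\begin{enumerate}[(i)]
\item $\Lambda\ell\le r\le\Lambda u$, and
\item $\|r-\Lambda p\|_1\le\delta$ for some $p\in\conv W$, which may depend on
$r$.
\end{enumerate}
Then $(1-\eta)U+\eta\Lambda q\preceq W$.
\end{lemma}

It is essential that the simulation is exact, and that $\delta$ does not depend
on $\Lambda$ or on the size of $U$.

\begin{proof}
Define $\theta\in(0,1)$ by $(1-\theta)^2=1-\eta$, and put
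$\delta=\theta^2\gamma^2/m$ and $Q=\Lambda q$. We give two protocols, in each of
which the shared randomness and Bob's decoder do not depend on the row. Fix a
row $r$ and its $p$, and put
\[r'=(1-\theta)r+\theta Q,\qquad p'=(1-\theta)p+\theta q.\]
Then $r',p'$ still satisfy (i) and (ii), and on $\Omega'$ both $u-p'$ and
$p'-\ell$ are at least $\theta\gamma$.

\emph{First protocol.} For $z\in Z$, let $e_z$ be the vector $u$ if
$r'(z)\ge\Lambda p'(z)$, and $\ell$ otherwise. By (i) there is $s(z)\in[0,1]$
with
\begin{equation}\label{eq:s}
r'(z)-\Lambda p'(z)=s(z)\sum_w\Lambda(z|w)\bigl(e_z(w)-p'(w)\bigr).
\end{equation}
The terms of this sum have the same sign. Taking absolute values and summing
over $z$ gives
\[\sigma:=\sum_{w\in\Omega'}\sum_z\Lambda(z|w)s(z)\le\frac{\delta}{\theta\gamma}
=\frac{\theta\gamma}{m}.\]

The parties share independent samples $z_w\sim\Lambda(\cdot|w)$, one for each
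$w\in\Omega$. On receiving $w$, Bob outputs $z_w$. Alice independently
\emph{marks} each $w\in\Omega'$ with probability $s(z_w)$. If nothing is marked,
she uses $W$ so as to produce the distribution $p'$. Otherwise she takes the
first marked $w$, and sends an input $j$ with $W_j(w)=e_{z_w}(w)$.

Fix $w$ and condition on $z_w=z$. The event that some other output is marked has
probability at most $\sigma$, and is independent of whether $w$ is marked. Given
that it does not occur, Bob receives $w$ with probability
\[p'(w)+s(z)\bigl(e_z(w)-p'(w)\bigr).\]
(This also holds for $w\notin\Omega'$, where the column is constant.) Whether or
not it occurs, he receives $w$ with probability in $[0,u(w)]$. So the displayed
expression gives the probability of receiving $w$ up to an error of at most
$\sigma u(w)\le\theta\gamma q(w)$. Multiply by $\Lambda(z|w)$, sum over $w$ and
use~\eqref{eq:s}. Bob's output has distribution $r'+E$, where
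\[|E(z)|\le\theta\gamma Q(z),\qquad\sum_zE(z)=0.\]

\emph{Second protocol.} This cancels $E$. Put
\[g(z)=-\frac{(1-\theta)E(z)}{\theta Q(z)},\]
with $g(z)=0$ if $Q(z)=0$. Then $|g|\le\gamma$ and $\sum_zQ(z)g(z)=0$. Fix
$w_0\in\Omega'$. The parties share independent samples $z_1,z_2\sim Q$. Bob
outputs $z_1$ if he receives $w_0$, and $z_2$ otherwise. Alice mixes her inputs
so that he receives $w_0$ with probability
\[q(w_0)+\tfrac12\bigl(g(z_1)-g(z_2)\bigr)\in[\ell(w_0),u(w_0)].\]
He therefore outputs $z$ with probability
\[Q(z)\bigl(q(w_0)+\tfrac12g(z)\bigr)+Q(z)\bigl(1-q(w_0)+\tfrac12g(z)\bigr),\]
which is $Q(z)(1+g(z))$.

Now use a shared coin to run the first protocol with probability $1-\theta$ and
the second with probability $\theta$. The errors cancel, leaving
$(1-\theta)r'+\theta Q=(1-\eta)r+\eta Q$.
\end{proof}

\section{Non-computability of entangled capacity}\label{sec:active}

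Given $V\sqsubseteq W$, we now build a system which offers (nearly) $V$ to
players who can win a game, and nothing beyond $W$ to players who cannot.

\begin{theorem}\label{thm:active}
Let $F$ be a capacity measure, and suppose that $V\sqsubseteq W$ and
$F(W)<\tau<F(V)$. There is an algorithm converting a Turing machine $M$ into a
two-round channel $\C_M$ with rational probabilities, such that
\begin{enumerate}[(i)]
\item $F(\C_M)\le F(W)$ for every $M$;
\item $F^*(\C_M)>\tau$ if $M$ halts;
\item $F^*(\C_M)\le F(W)$ if $M$ does not halt.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $W$ is not constant, since otherwise $V$ would be constant and
$V\preceq W$. Hence $\sum_w\ell(w)<1<\sum_wu(w)$. Let $\Lambda$ witness
$V\sqsubseteq W$. Mix both $\Lambda$ and $V$ with the same small multiple of the
uniform distribution on the outputs $Z$ of $V$. After this change, the rows of
$V$ and the distribution $Q=\Lambda q$ lie strictly between $\Lambda\ell$ and
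$\Lambda u$ in every coordinate. By lower semicontinuity we still have
$F(V)>\tau$, and we can choose $\eta\in(0,1)$ with $F((1-\eta)V+\eta Q)>\tau$.
Take $\delta$ from Lemma~\ref{lem:rare}.

Next perturb $V$ and $Q$ to a matrix $\tilde V$ and a distribution $\tilde Q$
such that
\[V'=(1-\eta)\tilde V+\eta Q,\qquad Q'=(1-\eta)\tilde Q+\eta Q\]
are rational. For a small enough perturbation, $\tilde Q$ and the rows of
$\tilde V$ remain between $\Lambda\ell$ and $\Lambda u$, and we have
$F(V')>\tau$ and $\|\tilde Q-Q\|_1\le\delta/2$. None of these choices depends on
$M$.

Take $\gG_M$ from Section~\ref{sec:games} with $\epsilon\le\delta/4$. In its
first round, $\C_M$ sends the questions of $\gG_M$. In its second it receives
the answers, together with a row index $j$ from Alice. It sends Bob a sample $z$
from $V'_j$ if the game is won, and from $Q'$ otherwise.

If $M$ halts, entangled players can win with probability approaching one. When
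Alice submits her secret as $j$, the matrix from the secret to $z$ approaches
$V'$. Thus $F^*(\C_M)\ge F(V')>\tau$, proving (ii).

For (i) and (iii), it suffices to show that $W$ simulates the matrix induced by
any classical or entangled strategy which, for each secret $k$, wins with
probability at most $\delta/4$. Write Bob's view as $(z,o)$, where $o$ now
comprises his question, his answer and his final measurement outcome. Consider
the modified experiment in which the system always sends a given $z$. In that
experiment let $\omega_k(j,o|z)$ be the probability that the game is won, Alice
submits $j$, and the rest of Bob's view is $o$. Let $\omega_k(\bot,o|z)$ be the
probability that the game is lost and the rest of his view is $o$. Nothing
passes from Alice to Bob in the modified experiment, so
\[\Gamma(o|z)=\omega_k(\bot,o|z)+\sum_j\omega_k(j,o|z)\]
does not depend on $k$. Also $\omega_k(j)=\sum_o\omega_k(j,o|z)$ does not depend
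on $z$, which is sent last, and $\sum_j\omega_k(j)\le\delta/4$.

Put $\Lambda'(z,o|w)=\Lambda(z|w)\Gamma(o|z)$. The matrix induced in the real
experiment is $(1-\eta)U+\eta\Lambda'q$, where
\[U_k(z,o)=\omega_k(\bot,o|z)\tilde Q(z)+\sum_j\omega_k(j,o|z)\tilde V_j(z).\]
We have $\Lambda'\ell\le U_k\le\Lambda'u$, and
\[\|U_k-\Lambda'q\|_1\le\|\tilde Q-Q\|_1+2\sum_j\omega_k(j)\le\delta.\]
Lemma~\ref{lem:rare} now gives the required simulation.
\end{proof}

\section{Passive adversaries}\label{sec:passive}

The system above needs an answer from Bob. If he is passive we can instead
encrypt part of his output, under a key that he can recover by measurement. We
first work out what one such encryption achieves, and then show that a long
sequence of them achieves everything.

\subsection{Subdividing outputs}

\begin{definition}
A \emph{configuration} is a triple $(\ell,u,R)$, where $R$ is a matrix with
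outputs $Z$ and $0\le\ell\le R_k\le u$ for all $k$. A \emph{subdivision} of it is
a matrix with outputs $Z\times O$ such that, for some stochastic map $\Gamma$
from $Z$ to $O$, every row $r$ satisfies
\[\Gamma(o|z)\ell(z)\le r(z,o)\le\Gamma(o|z)u(z)\]
and has its marginal on $Z$ in $\conv R$. A subdivision of a matrix $W$ is a
subdivision of $(\ell_W,u_W,W)$.
\end{definition}

We need a key that is classically unpredictable, and a question for Bob that
says little about Alice's behaviour. The second requirement is met by hiding the
real question among many others, a device familiar from parallel
repetition~\cite{feigekilian}.

\begin{lemma}\label{lem:key}
For every $\epsilon>0$ there is a game as in (G1) such that, for every finite
set $J$ and every $J$-valued function $j$ of Alice's question,
\[\E_y\sum_{j_0\in J}\bigl|\Pr[j=j_0|y]-\Pr[j=j_0]\bigr|\le\sqrt{|J|\epsilon}.\]
\end{lemma}
\begin{proof}
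Sample $n\ge1/\epsilon$ independent question pairs $(x_i,y_i)$ for a game from
(G1). Alice receives and answers all the $x_i$. Bob receives $y=(i,y_i)$ for a
uniform $i$, and only game $i$ is checked. Entangled players still win with
certainty. The classical value is still at most $\epsilon$, since for each $i$
Alice's other questions are just private randomness.

Fix $j_0$, and put $g_i=\Pr[j=j_0|y_i]-\Pr[j=j_0]$. These are the projections of
the centred indicator of $j=j_0$ onto the spaces of mean-zero functions of $y_i$.
Those spaces are mutually orthogonal, so $\sum_i\E g_i^2\le\Pr[j=j_0]$. Divide by
$n$, sum over $j_0$ and apply Cauchy--Schwarz.
\end{proof}

\begin{proposition}\label{prop:sub}
Suppose that $F$ satisfies condition (c) of Theorem~\ref{thm:main}. If $V$ is a
subdivision of $W$, then $F(V)\le F(W)$.
\end{proposition}
\begin{proof}
If $W$ is constant then so is $V$, so assume it is not. Suppose first that
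$O=\mathbb Z_N$ and $\Gamma$ is uniform. Let $J$ index the rows of $V$. Fix
$\eta\in(0,1)$, take $\delta$ from Lemma~\ref{lem:rare}, and take a game from
Lemma~\ref{lem:key} with $2\sqrt{N|J|\epsilon}\le\delta$. Put
$V'=(1-\eta)V+\eta(q\otimes\unif)$.

Define a passive two-round channel $\C$ as follows. It samples questions $x,y$
and an independent uniformly random function $h$ from keys to $\mathbb Z_N$, and
sends $x$ to Alice. She returns an answer $a$ and an index $j\in J$. The system
samples $(w,i)\sim V'_j$ and sends Bob
\[\bigl(y,\;h,\;w,\;i+h(\key(x,y,a))\bigr).\]
An entangled Bob recovers the key by measurement, and hence $(w,i)$. So
$F^*(\C)\ge F(V')$.

To bound $F(\C)$ it suffices to consider the matrix whose rows correspond to
Alice's deterministic strategies. Fix such a strategy, and let $P$ denote
probabilities for the resulting index $j$, key $c$ and pad $e=h(c)$. Let
$\Lambda$ append to $w$ an independent sample of $(y,h)$ and a uniform element of
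$\mathbb Z_N$. Bob's view has distribution $(1-\eta)r+\eta\Lambda q$, where
\[r(y,h,w,i)=P(y,h)\sum_{j,e}P(j,e|y,h)\,V_j(w,i-e).\]
Each $V_j(w,\cdot)$ takes values in $[\ell(w)/N,u(w)/N]$, so
$\Lambda\ell\le r\le\Lambda u$. If $P(j,e|y,h)$ were replaced by $P(j)/N$, then
$r$ would become $\Lambda p$, where $p\in\conv W$ is the marginal of
$\sum_jP(j)V_j$ on $\Omega$. Hence
\begin{equation}\label{eq:hash}
\|r-\Lambda p\|_1\le\E_{y,h}\sum_{j,e}\Bigl|P(j,e|y,h)-\frac{P(j)}N\Bigr|.
\end{equation}

We bound this by the usual leftover hash calculation~\cite{ill}. For fixed
$y,j,e$, the quantity $P(j,e|y,h)=\sum_cP(j,c|y)1_{h(c)=e}$ has mean $P(j|y)/N$
over $h$, and variance at most $\sum_cP(j,c|y)^2/N$. Summed over $j$ and $e$,
these variances are at most $\max_cP(c|y)$. The expectation of this maximum is
at most the classical value of the game, and so at most $\epsilon$. By
Cauchy--Schwarz,
\[\E_{y,h}\sum_{j,e}\Bigl|P(j,e|y,h)-\frac{P(j|y)}N\Bigr|\le\sqrt{N|J|\epsilon}.\]
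Together with Lemma~\ref{lem:key}, this bounds~\eqref{eq:hash} by $\delta$.
Lemma~\ref{lem:rare} gives $F(\C)\le F(W)$, and so
\[F(V')\le F^*(\C)=F(\C)\le F(W).\]
Letting $\eta\to0$ proves $F(V)\le F(W)$.

For general $\Gamma$, write $V_k(w,o)=\Gamma(o|w)d_k(w,o)$ with
$d_k(w,o)\in[\ell(w),u(w)]$. Divide each $w$ into $N$ cells. Allot
$\lfloor N\Gamma(o|w)\rfloor$ of them to each $o$, and give these probability
$d_k(w,o)/N$ in row $k$. Share the remaining probability of $w$ equally among
the remaining cells, if any. Each of those receives $1/N$ times a weighted
average of the $d_k(w,o)$. The result is a subdivision of $W$ with uniform
$\Gamma$, so its measure is at most $F(W)$. Sending each cell to its allotted
$o$, and the fewer than $|O|$ remaining cells of each $w$ to an arbitrary $o$,
gives matrices that converge to $V$ as $N\to\infty$. Lower semicontinuity
completes the proof.
\end{proof}

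\subsection{Two safe moves}

For the rest of this section, fix $F$ satisfying (c) and a non-constant matrix
$W$. A row $p$ of a configuration $(\ell,u,R)$ is \emph{interior} if
$\ell(z)<p(z)<u(z)$ whenever $\ell(z)<u(z)$. Call the configuration \emph{safe}
if it has an interior row and all of its subdivisions $V$ satisfy
$F(V)\le F(W)$. In particular, $F(R)\le F(W)$ for a safe configuration.

Given an interior row $p$, define the $2N$ \emph{spike rows} on
$Z\times\mathbb Z_N$, indexed by $e\in\{\ell,u\}$ and $i_0\in\mathbb Z_N$, by
\begin{equation}\label{eq:spike}
N\,r(z,i)=\begin{cases}e(z)&\text{if }i=i_0,\\[1mm]
p(z)-\dfrac{e(z)-p(z)}{N-1}&\text{otherwise.}\end{cases}
\end{equation}
They have marginal $p$. For large $N$ they lie between $\ell/N$ and $u/N$, and
together they attain both bounds at every output.

\begin{lemma}\label{lem:moves}
Let $(\ell,u,R)$ be safe.
\begin{enumerate}[(i)]
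\item For every stochastic map $\Lambda$, the configuration
$(\Lambda\ell,\Lambda u,\Lambda R)$ is safe.
\item Let $R'$ be a subdivision with map $\Gamma$, and put
$\ell'(z,o)=\Gamma(o|z)\ell(z)$ and $u'(z,o)=\Gamma(o|z)u(z)$. If
$(\ell',u',R')$ has an interior row, then it is safe.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $p$ be an interior row; then $\Lambda p$ is interior for the new
configuration. For large $N$, the rows $R_k\otimes\unif$ together with the spike
rows form a subdivision of $(\ell,u,R)$. Apply $\Lambda$ to the first coordinate
of its output to obtain a matrix $W'$. By safety, $F(W')\le F(W)$. Because of
the spike rows, the envelope of $W'$ is exactly $(\Lambda\ell/N,\Lambda u/N)$.

Now let $V$ be a subdivision of $(\Lambda\ell,\Lambda u,\Lambda R)$. Appending a
uniform element of $\mathbb Z_N$ to its output gives a subdivision of $W'$. By
Proposition~\ref{prop:sub}, $F(V)\le F(W')\le F(W)$.

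For (ii), a subdivision of $(\ell',u',R')$ is also a subdivision of $(\ell,u,R)$.
\end{proof}

\subsection{Pumping probability between outputs}

Think of an output $z$ as a vessel of \emph{volume} $u(z)-\ell(z)$. In row $r$
it holds an amount $r(z)-\ell(z)$ of \emph{water}, and in every row it holds the
same amount $\ell(z)$ of \emph{sediment}. By Lemma~\ref{lem:moves} we may merge
parts of two vessels, divide the mixture in half, and share out the water as we
please in each row. The sediment, however, is divided evenly, and this damages
the envelope.

The remedy is to connect the vessels by long thin pipes. Water can be driven
along a pipe at a rate independent of its length. Sediment merely diffuses, at a
rate inversely proportional to the length.

\begin{theorem}\label{thm:passive}
If a capacity measure $F$ satisfies $F^*(\C)=F(\C)$ for every passive two-round
channel $\C$, then it is an envelope measure.
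\end{theorem}
\begin{proof}
By symmetry it suffices to show that $F(V)\le F(W)$ whenever all rows of $V$ lie
between the vectors $\ell=\ell_W$ and $u=u_W$. This is trivial for constant $W$.
Otherwise, by mixing with $q$ and using lower semicontinuity, we may assume that
every row of $V$ is interior. Adjoin the row $V_0=q$. Choose $\kappa>0$ and $B$
such that on $\Omega'$, for all $k$,
\begin{gather*}
\kappa(u-\ell)\le V_k-\ell\le(1-\kappa)(u-\ell),\\
\ell\le B(u-\ell).
\end{gather*}
Start from the configuration $(\ell,u,R)$ with $R_k=q$ for every $k$, which is
safe by Proposition~\ref{prop:sub}. Outputs outside $\Omega'$ already have the
right probabilities, and all our moves leave them alone. Number the others
$1,\dots,d$; note that $d\ge2$.

\emph{The pipes.} Fix an integer $L\ge1$ and $\xi\in(0,1)$. Take a path with
vertices $0,\dots,(d-1)L$. Call vertex $(w-1)L$ \emph{tank} $w$, and call the $L$
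edges between tanks $w$ and $w+1$ \emph{pipe} $w$. Let $\Lambda_0$ send
$w\in\Omega'$ to its tank with probability $1-\xi$, and otherwise to a uniformly
random vertex. Apply $\Lambda_0$. Every vertex now has positive volume
$c(z)=\Lambda_0(u-\ell)(z)$. Choose an integer $T$ so large that
$v=1/(\kappa T)$ satisfies $2v\le\min_zc(z)$.

We perform $T$ \emph{sweeps}, maintaining the following after sweep $i$. The
configuration is safe, the volumes on the path are $c$, the sediment $\ell_i$
satisfies $0\le\ell_i\le Bc$ there, and the water in row $k$ is
\begin{equation}\label{eq:water}
\Lambda_0(q-\ell)+\frac iT(1-\xi)(V_k-q),
\end{equation}
where $V_k-q$ is regarded as a vector on the tanks. Note that~\eqref{eq:water}
lies between $\kappa c$ and $(1-\kappa)c$. This holds for $i=0$ and $i=T$ by the
choice of $\kappa$, and for the other $i$ by convexity.

\emph{One sweep.} Let $\phi_k(z)\in[\kappa,1-\kappa]$ and $b(z)\in[0,B]$ be the
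current water and sediment per unit volume. For pipe $w$, put
\[\Phi_k(w)=\frac{1-\xi}T\sum_{w'\le w}\bigl(q(w')-V_k(w')\bigr),\]
so that $|\Phi_k(w)|\le1/T=\kappa v$. The same formula gives
$\Phi_k(0)=\Phi_k(d)=0$. Make three moves, each on all edges at once.
\begin{enumerate}
\item Create a new output for each edge, and send a fraction $v/c(z)$ of each
vertex $z$ to each edge incident to it.
\item Divide each edge $\{z,z+1\}$ into two equal halves, each of volume $v$. If
the edge is in pipe $w$, then in row $k$ give the left half water
$v\phi_k(z)-\Phi_k(w)$ and the right half water $v\phi_k(z+1)+\Phi_k(w)$.
\item Send the left half to $z$ and the right half to $z+1$.
\end{enumerate}
The first and third moves are stochastic maps. In the second, both amounts lie in
$[0,v]$ and their sum is the water in the edge, so this is a subdivision. Since
$\Phi_0=0$, row $0$ stays interior. By Lemma~\ref{lem:moves} the result is safe.

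The volumes are restored. The water changes only at the tanks, where tank $w$
gains
\[\Phi_k(w-1)-\Phi_k(w)=\frac{1-\xi}T\bigl(V_k(w)-q(w)\bigr).\]
Sediment and volume undergo the same non-negative linear maps, so the bound
$0\le\ell_i\le Bc$ persists. This establishes the invariant.

\emph{Removing the pipes.} Let $\Lambda_1$ send the vertex $i$ steps along pipe
$w$ to output $w$ with probability $1-i/L$, and to output $w+1$ with probability
$i/L$. In one sweep, the net amount of sediment passing from $z$ to $z+1$ is
$v(b(z)-b(z+1))/2$. After applying $\Lambda_1$, this becomes a transfer of $1/L$
times as much from $w$ to $w+1$. The sum along pipe $w$ telescopes to
\[\frac v{2L}\bigl(b(\text{tank }w)-b(\text{tank }w+1)\bigr),\]
which has absolute value at most $vB/(2L)$. Summing over pipes and sweeps,
\[\|\Lambda_1(\ell_T-\ell_0)\|_1\le\frac{TdvB}L=\frac{dB}{\kappa L}.\]

Apply $\Lambda_1$ after the last sweep. We obtain a safe configuration whose
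matrix $R'$ has rows
\[R'_k=\Lambda_1\Lambda_0q+(1-\xi)(V_k-q)+\Lambda_1(\ell_T-\ell_0).\]
Since $\|\Lambda_1\Lambda_0q-q\|_1\le2\xi$, we have
\[\|R'_k-V_k\|_1\le4\xi+\frac{dB}{\kappa L}.\]
The constants $d,B,\kappa$ do not depend on $\xi$ or $L$. Thus $R'\to V$ as
$\xi\to0$ and $L\to\infty$, while $F(R')\le F(W)$ throughout. Lower
semicontinuity gives $F(V)\le F(W)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Which measures survive?}\label{sec:which}

Min-entropy capacity and the pure local differential privacy parameter are
envelope measures. If we want a measure that counts bits, only the first
remains. Write $I$ for the matrix of a noiseless bit, and call $F$
\emph{additive} if $F(V\otimes W)=F(V)+F(W)$ for all $V,W$.

\begin{corollary}\label{cor:unique}
Let $F$ be an additive capacity measure with $F(I)=1$. Then $F^*(\C)=F(\C)$ for
every passive two-round $\C$ if and only if $F=F_\infty$. For every other such
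$F$, the undecidability conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that if $F$ is an envelope measure
then $F=F_\infty$. Observe that $V\sqsubseteq W'$ whenever $\ell_{W'}=0$ and
$F_\infty(V)\le F_\infty(W')$: take $\Lambda(z|w)$ proportional to $u_V(z)$. Any
tensor product with a factor $I$ has all column minima zero. So for any $W$ and
$n$, putting $j=\lfloor nF_\infty(W)\rfloor+1$, we have
\[I^{\otimes j}\sqsubseteq W^{\otimes n}\otimes I\sqsubseteq I^{\otimes(j+1)}.\]
By Lemma~\ref{lem:env} and additivity, $j\le nF(W)+1\le j+1$. Divide by $n$ and
let $n\to\infty$.
\end{proof}

For the other examples in Section~\ref{sec:prelim}, no positive classical bound
gives any protection. Thus, although entanglement cannot create a covert channel
from nothing~\cite{mestel22}, it can create one from arbitrarily little.

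\begin{corollary}\label{cor:fragile}
Let $F$ be Shannon capacity, R\'enyi capacity of order $1<\alpha<\infty$, the
approximate privacy parameter, or min-entropy capacity for secrets with at most
$n\ge2$ values. Then the undecidability conclusion of Theorem~\ref{thm:main} holds
for all thresholds with $0<\tau^-<\tau^+<\sup_VF(V)$.
\end{corollary}
\begin{proof}
Choose $V$ with $F(V)>\tau^+$, and let it have $m$ rows with average $p$. For
large $N$, let $W^{(N)}$ consist of the spike rows~\eqref{eq:spike} formed from
$\ell_V$, $u_V$ and $p$. Forgetting the second coordinate shows that
$V\sqsubseteq W^{(N)}$.

Put $Q=p\otimes\unif$. Every row $r$ of $W^{(N)}$ satisfies $r\le mQ$ and
$\|r-Q\|_1\le2m/N$. The second bound shows that $F(W^{(N)})\to0$ for the last two
measures. For $\alpha>1$, the two bounds give
\[\sum_{z:Q(z)>0}Q(z)\Bigl(\frac{r(z)}{Q(z)}\Bigr)^\alpha
\le1+\frac{2\alpha m^\alpha}N.\]
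So the R\'enyi capacity of $W^{(N)}$ tends to zero, as does its Shannon capacity,
which is no larger. Apply Theorem~\ref{thm:active} with $F(W^{(N)})\le\tau^-$.
\end{proof}

\section{Conclusions}\label{sec:conc}

\subsection{What a classical analysis certifies}

An analyst who wants a guarantee against entangled adversaries need not reason
about quantum strategies. It is enough to bound an envelope measure classically.
For example, min-entropy capacity bounds Shannon capacity and all multiplicative
$g$-leakages with non-negative gains~\cite{alvim12}, so the formula of
Corollary~\ref{cor:minent} bounds these for entangled adversaries too.
Conversely, Theorem~\ref{thm:main} says that among the measures of
Definition~\ref{def:measure}, envelope measures are the only ones whose classical
bounds can always be carried over unchanged.

\subsection{Further questions}

Our undecidability result uses an active Bob. For a passive Bob we have
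classified the measures that admit an advantage, but not those for which it is
undecidable. The obstacle is that, in Proposition~\ref{prop:sub}, entangled
players might profit from the unencrypted output $w$ even when they cannot recover
the key.

The systems we construct are also large and artificial, and it would be useful to
know how great the advantage can be for systems of bounded size. Finally, all our
messages are classical. Finding the counterpart of the envelope for systems that
exchange quantum states is a natural next step for quantum QIF.

\end{document}
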